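\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{Exact Separation Rates for Huber-of-Means Kernel Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust aggregation of block means biases a kernel mean embedding. For the HOMER estimator of You and Cho, the bias is $O(1/m)$ at block size $m$. This bound suggests blocks of size $\sqrt n$. A two-sample test, however, sees only the difference of two biases. We determine how large the maximum mean discrepancy (MMD) between two laws can be when their pseudo-Huber targets are close. For Mat\'ern kernels, including the Laplace kernel, the distance between targets is equivalent to MMD, uniformly in $m$. The resulting test attains the minimax separation rate $n^{-1/2}$ at every block size. For the Gaussian kernel with $m=n^\gamma$, the exact separation exponent is the minimum of $i\gamma+1/(2i+2)$ over integers $i\ge0$. It equals $1/2$ exactly when $\gamma\ge1/4$. At fixed block size, the Gaussian rate is $\exp\{-\Theta(\sqrt{\log n})\}$. Median-based aggregation can miss differences of order $1/m$ with either kernel. The proofs express the target as the mean embedding of a reweighted law and measure how reweighting mixes frequencies.
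\end{abstract}

\section{INTRODUCTION}

Kernel two-sample tests compare distributions through their mean embeddings in a reproducing kernel Hilbert space (RKHS). The distance between the embeddings is the maximum mean discrepancy \citep{gretton}. Robust versions split a sample of size $n$ into $k$ blocks of size $m$ and aggregate the block embeddings. Geometric median-of-means (MOM) and MONK use medians for this step \citep{minsker,monk}. HOMER uses a radial Huber center, and \citet{homer} propose it as a substitute for the empirical embedding in MMD calculations.

Small blocks confine a corrupted summary to a small part of the sample. They also create bias. The HOMER estimate concentrates around a block-Huber target $T_m(P)$, which lies within $O(1/m)$ of the mean embedding. The triangle inequality therefore certifies the usual testing rate only when $m\gtrsim\sqrt n$.

We ask how large the blocks really need to be. The two biases cancel under the null hypothesis. Under an alternative, their difference might also cancel the signal. The relevant quantity is the modulus
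\begin{equation}\label{eq:modulus}
 \omega_m(\delta)=\sup\big\{\MMD(P,Q):\norm{T_m(P)-T_m(Q)}\le\delta\big\}.
\end{equation}
At $\delta\asymp n^{-1/2}$, it is the largest discrepancy that block aggregation can hide below the sampling noise. We determine this modulus for pseudo-Huber aggregation with Mat\'ern and Gaussian kernels. The supremum runs over all laws on $\R^d$. Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Aggregation & Kernel & $m=n^\gamma$, $0<\gamma<1/2$ & $m$ fixed\\
\midrule
Geometric MOM, MONK & both & at least $cn^{-\gamma}$ & at least $c$\\
HOMER, from the bias bound & both & at most $Cn^{-\gamma}$ & at most $C$\\
HOMER, this paper & Mat\'ern & $\Theta(n^{-1/2})$ & $\Theta(n^{-1/2})$\\
HOMER, this paper & Gaussian & $n^{-r(\gamma)+o(1)}$ & $e^{-\Theta(\sqrt{\log n})}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Separation radius in MMD.} Here $r(\gamma)=\min_{i=0,1,\ldots}\{i\gamma+1/(2i+2)\}$. The first row is Proposition~\ref{prop:median}, which takes $m$ even.}
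\label{tab:rates}
\end{table}

\paragraph{Contributions.}
The answer depends on the kernel:
\begin{enumerate}[leftmargin=*,topsep=2pt,itemsep=2pt]
 \item \textbf{Mat\'ern kernels.} The distance between targets is equivalent to MMD, with constants independent of $m$. The block bias is $O(m^{-1/2})$-Lipschitz with respect to MMD.
 \item \textbf{Gaussian kernel.} We find the exact exponent of $\omega_m(m^{-a})$ for every $a>0$. It is piecewise linear, with breakpoints at $2,6,12,20,\ldots$. At fixed $m$, we find the exact order of $\log\omega_m(\delta)$.
 \item \textbf{Testing.} These results give matching upper and lower separation bounds for a HOMER test. The critical Gaussian block size is $n^{1/4}$. For $m=n^\gamma$ with $0<\gamma<1/2$, both kernels give a polynomial improvement over geometric MOM and MONK.
\end{enumerate}
The appendix contains all proofs.

\section{RELATED WORK}

\paragraph{Robust embeddings and kernel tests.}
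\citet{kimscott} apply radial M-estimation to individual feature vectors. Their representer theorem writes the estimate as a weighted kernel mean. Our reweighting identity is its population analogue for blocks. \citet{monk} bound the error of the MONK estimate of MMD. With $k$ blocks, their worst-case bound has order $\sqrt{k/n}=m^{-1/2}$. \citet{homer} introduce the target studied here and prove its $O(1/m)$ bias bound. We use that bound and their majority theorem. These analyses control each estimate additively and do not exploit cancellation between two biases. The ordinary MMD test attains the minimax separation rate $n^{-1/2}$ \citep{kimschrab}. It does not tolerate an arbitrary block summary.

\paragraph{Schr\"odinger systems.}
Inverting the reweighting amounts to solving a multi-marginal Schr\"odinger system. \citet{cl} prove that this system is well posed. \citet{ccl} prove Lipschitz stability in negative Sobolev norms, which is the closest analytic result to Theorem~\ref{thm:sobolev}. They work on compact domains, with additional derivatives on the cost and a fixed number of marginals. Our fixed-block argument adapts their $L^2$ coercivity idea. Uniformity in $m$ and the Gaussian exponents require different arguments. The Gaussian proof also uses Lindeberg replacement and the sign theorem of \citet{kaluza} for reciprocal power series.

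\section{THE HOMER DISCREPANCY}

Let $K$ be a continuous positive definite kernel on $\R^d$ with $K(x,x)=1$. Write $\Hcal$ for its RKHS, $\Phi_x=K(x,\cdot)$, and $\mu_P=\int\Phi_x\,P(dx)$. Then $\MMD(P,Q)=\norm{\mu_P-\mu_Q}$. We consider two classes. A \emph{Sobolev kernel} has $\Hcal=H^s(\R^d)$, with equivalent norms, for some $s>d/2$. All Mat\'ern kernels qualify, including $e^{-|x-y|}$. The \emph{Gaussian kernel} is $e^{-|x-y|^2/2}$. Rescaling $\R^d$ shows that no constant below depends on the bandwidth.

Fix a standardized threshold $\lambda>0$ and let $n=km$. Let $Z_1,\ldots,Z_k$ be the block means of the features of an iid sample from $P$. Pseudo-Huber HOMER with threshold $\lambda/\sqrt m$ and its population target are
\begin{align*}
 \hat T&=\argmin_{\theta\in\Hcal}\sum_{j=1}^k\sqrt{\lambda^2+m\norm{Z_j-\theta}^2},&
 T_m(P)&=\argmin_{\theta\in\Hcal}\E\sqrt{\lambda^2+m\norm{Z_1-\theta}^2}.
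\end{align*}
Both minimizers are unique. The \emph{HOMER discrepancy} is
\[
 \Delta_m(P,Q)=\norm{T_m(P)-T_m(Q)}.
\]
Constants $c,C>0$ depend only on $K$, $d$, and $\lambda$, unless further dependence is indicated. Since the features have norm one, \citet[Proposition~6]{homer} gives
\begin{equation}\label{eq:bias}
 \norm{T_m(P)-\mu_P}\le C/m\qquad\text{for every $P$ and $m$.}
\end{equation}
Hence $\omega_m(\delta)\le\delta+C/m$. This is the baseline that we improve.

\subsection{Targets as reweighted means}

For iid $X_1,\ldots,X_m$ with law $P$, put
\[
 w(y)=(\lambda^2+\norm y^2)^{-1/2},\qquad
 e_x=\frac{\Phi_x}{\sqrt m},\qquad
 V_P=\frac1{\sqrt m}\Big\{\sum_{i=2}^m\Phi_{X_i}-mT_m(P)\Big\}.
\]
The expected weight of a block containing $x$ is $g_P(x)=\E w(V_P+e_x)$. Define the reweighted law $\tilde P=h_PP$, where $h_P=g_P/\int g_P\,dP$.

\begin{proposition}[Reweighting]\label{prop:reweight}
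For every $m$ and $P$, we have $T_m(P)=\mu_{\tilde P}$. Consequently,
\[
 \Delta_m(P,Q)=\MMD(\tilde P,\tilde Q).
\]
Every probability law on $\R^d$ equals $\tilde P$ for some $P$.
\end{proposition}

Thus $\omega_m$ measures the instability of undoing the weights. The last assertion lets us build hard alternatives by prescribing their reweighted laws.

\subsection{The median endpoint}

Let $Z_1',\ldots,Z_k'$ come from an independent sample with law $Q$. The MOM statistic is the distance between the geometric medians of the two sets of block means. The MONK statistic is $\sup_{\norm f\le1}\operatorname{median}_j\ip f{Z_j-Z_j'}$.

\begin{proposition}[Medians miss differences of order $1/m$]\label{prop:median}
For either kernel class and every even $m$, there are laws $P,Q$ with $\MMD(P,Q)\ge c/m$ such that both statistics equal zero with probability at least $1-6e^{-k/(32m)}$.
\end{proposition}

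The baseline term $1/m$ is therefore unavoidable for these median rules when $k/m\to\infty$. The next section shows that pseudo-Huber aggregation does better.

\section{COMPARISON WITH MMD}

\subsection{Sobolev kernels}

\begin{theorem}[Equivalence at every block size]\label{thm:sobolev}
Let $K$ be a Sobolev kernel. For all $m\ge1$ and all laws $P,Q$,
\begin{equation}\label{eq:equivalence}
 c\,\MMD(P,Q)\le\Delta_m(P,Q)\le C\,\MMD(P,Q).
\end{equation}
Moreover,
\begin{equation}\label{eq:bias-lipschitz}
 \norm{\{T_m(Q)-\mu_Q\}-\{T_m(P)-\mu_P\}}\le Cm^{-1/2}\,\MMD(P,Q).
\end{equation}
\end{theorem}

The reason is that $H^s$ is closed under products and smooth compositions. Reweighting therefore preserves the class of test functions. A perturbation argument handles large blocks. A convexity argument handles the remaining block sizes.

\subsection{The Gaussian kernel}

The Gaussian RKHS is not closed under products, and the equivalence fails. Define
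\[
 \kappa(a)=\min_{i=0,1,2,\ldots}\Big\{i+\frac a{i+1}\Big\},\qquad a>0.
\]
The index $i$ attains this minimum when $i(i+1)\le a\le(i+1)(i+2)$. In particular, $\kappa(a)=a$ exactly when $a\le2$.

\begin{theorem}[Exact Gaussian exponents]\label{thm:growing}
Let $K$ be the Gaussian kernel. For every $a>0$,
\[
 \omega_m(m^{-a})=m^{-\kappa(a)+o(1)}\qquad\text{as }m\to\infty.
\]
If $a<2$, then $\omega_m(\delta)\le C_a\delta$ for all sufficiently large $m$ and all $\delta\in[m^{-a},1]$.
\end{theorem}

\paragraph{Origin of the exponents.}
A density perturbation at frequency $\beta$ has Gaussian MMD about $\delta=e^{-\beta^2/4}$. The inverse weight $1/h_P$ has an expansion in powers of $1/m$. Its $i$th term has spectrum of size $m^{-i}e^{-|\xi|^2/(4i)}$. Multiplication by this term moves part of the perturbation to a lower frequency $\beta'$. The resulting MMD is about
\[
 m^{-i}\exp\{-(\beta-\beta')^2/(4i)-\beta'^2/4\}.
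\]
The choice $\beta'=\beta/(i+1)$ gives $m^{-i}\delta^{1/(i+1)}$. The proof must also control the dependence of the weight on the law. For the lower bound, it must show that no term of the expansion vanishes. Appendices~\ref{app:upper} and~\ref{app:lower} supply these steps.

\begin{theorem}[Fixed Gaussian blocks]\label{thm:fixed}
Let $K$ be the Gaussian kernel and fix $m\ge1$. For all sufficiently small $\delta$,
\[
 \exp\{-C_m\sqrt{\log(1/\delta)}\}\le\omega_m(\delta)\le\exp\{-c_m\sqrt{\log(1/\delta)}\}.
\]
\end{theorem}

Thus $\Delta_m$ still separates distinct laws. However, no inequality $\MMD\le C\Delta_m^{\,q}$ holds with $q>0$.

\section{TWO-SAMPLE TESTING}

Take independent samples of size $n=km$ from $P$ and $Q$. In each sample, an adversary may replace up to $\min\{k/8,\sqrt k\}$ block means by arbitrary elements of $\Hcal$. Let $\hat\Delta$ be the distance between the two resulting HOMER estimates.

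\begin{proposition}[Uniform sampling error]\label{prop:sampling}
For $0<\alpha<1/2$, there is a constant $C_\alpha$, depending only on $\alpha$ and $\lambda$, such that
\[
 \Pp\big\{|\hat\Delta-\Delta_m(P,Q)|>C_\alpha/\sqrt n\big\}\le\alpha
\]
for all $k$, $m$, $P$, $Q$, and all such adversaries.
\end{proposition}

The \emph{HOMER test} rejects when $\hat\Delta>2C_\alpha/\sqrt n$. It has level $\alpha$. Its separation radius $\sep_{n,m}$ is the supremum of $\MMD(P,Q)$ over pairs for which its power can fall below $1-\alpha$.

\begin{corollary}[Separation rates]\label{cor:rates}
The HOMER test satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
 \item For a Sobolev kernel, $\sep_{n,m}\asymp n^{-1/2}$, uniformly over all factorizations $n=km$.
 \item For the Gaussian kernel and $m=n^{\gamma+o(1)}$ with $0<\gamma\le1$,
 \[
  \sep_{n,m}=n^{-r(\gamma)+o(1)},\qquad
  r(\gamma)=\min_{i=0,1,2,\ldots}\Big\{i\gamma+\frac1{2i+2}\Big\}.
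 \]
 If $\gamma>1/4$, then $\sep_{n,m}\asymp n^{-1/2}$.
 \item For the Gaussian kernel and fixed $m$, $\sep_{n,m}=\exp\{-\Theta(\sqrt{\log n})\}$.
\end{enumerate}
All lower bounds hold without corruption.
\end{corollary}

For example, take $m=n^{1/6}$. The median rules have separation radius at least of order $n^{-1/6}$. HOMER has exponent $5/12$ with the Gaussian kernel and $1/2$ with the Laplace kernel.

\section{DISCUSSION}

A small bias is sufficient for kernel testing, but it is not necessary. With a Mat\'ern kernel, the block size can be chosen for robustness or storage without changing the separation rate. With a Gaussian kernel, blocks polynomially smaller than $n^{1/4}$ lose a power of $n$. The hard alternatives oscillate at frequencies of order only $\sqrt{\log n}$.

The results have several limits. They concern the pseudo-Huber loss with a deterministic threshold. The canonical Huber weight is not smooth, so our expansions do not apply to it. Constants may depend on the dimension, and we do not determine the subpolynomial factors for $\gamma\le1/4$. The three theorems are population statements and do not depend on calibration. Corollary~\ref{cor:rates} uses a distribution-free cutoff, and permutation calibration is not analyzed here.

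\appendix
\section{PROOFS}

\subsection{Basic properties}

Write $\bm\delta_x$ for a point mass, $\norm\cdot_{\TV}$ for the total variation norm, and $\osc f=\sup f-\inf f$. Put $\psi_p(y)=(\lambda^2+\norm y^2)^{-p}$, so that $w=\psi_{1/2}$. The score $\phi(y)=w(y)y$ has norm at most one. Its derivative is
\begin{equation}\label{eq:hessian}
 H(y)=\psi_{1/2}(y)I-\psi_{3/2}(y)\,y\otimes y\succeq\lambda^2\psi_{3/2}(y)I.
\end{equation}
The maps $w$, $H$, and $\nabla w(y)=-\psi_{3/2}(y)y$ are bounded and Lipschitz.

Let $Y=V_P+e_{X_1}=\sqrt m\{Z_1-T_m(P)\}$. The target is characterized by $\E\phi(Y)=0$. By \eqref{eq:bias}, both $\E\norm Y^2$ and $\E\norm{V_P}^2$ are at most $C$. Jensen's inequality then gives
\begin{equation}\label{eq:floors}
 A_P:=\E H(Y)\succeq cI,\qquad c\le g_P\le1/\lambda.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:reweight}]
The score equation and exchangeability give
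\[
 T_m(P)\,\E w(Y)=\E\{w(Y)Z_1\}=\E\{w(Y)\Phi_{X_1}\}=\int\Phi_x\,g_P(x)\,P(dx).
\]
This proves $T_m(P)=\mu_{\tilde P}$.

For surjectivity, we use the following theorem of \citet{cl}. Let $R$ be a probability law, and let $W$ be a measurable function of $m$ variables, bounded above and away from zero. There are functions $a_1,\ldots,a_m$, also bounded above and away from zero, such that every marginal of $W\prod_ia_i(x_i)\,R^{\otimes m}$ is $R$. They are unique $R$-almost everywhere, up to constant factors with product one. For $m=1$, simply take $a_1=1/W$.

Apply this with $W=w\{m^{-1/2}\sum_i(\Phi_{x_i}-\mu_R)\}$. Since $W$ is symmetric, uniqueness makes the $a_i$ proportional. Let $P$ be the law proportional to $a_1R$. The law proportional to $WP^{\otimes m}$ has all marginals equal to $R$. Hence the score equation for $P$ holds at $\mu_R$. Thus $T_m(P)=\mu_R$ and $\tilde P=R$.
\end{proof}

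\begin{proof}[Proof of Proposition~\ref{prop:median}]
Fix two points $x\ne x'$. Let $P$ and $Q$ be supported on them, with masses $1/2$ and $1/2+1/(12m)$ at $x$. Their MMD is $\norm{\Phi_x-\Phi_{x'}}/(12m)$. Let $B_j$ and $B_j'$ count the occurrences of $x$ in block $j$ of each sample.

If both masses were $1/2$, the variables $B_j-m/2$, $B_j'-m/2$, and $B_j-B_j'$ would be symmetric. Each would vanish with probability at least $1/(2\sqrt m)$, since $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$. By Pinsker's inequality, the actual mass changes any probability by at most $\sqrt{2m}/(12m)<1/(8\sqrt m)$. Each variable therefore has each strict sign with probability at most $1/2-1/(8\sqrt m)$.

Apply Hoeffding's inequality six times. With probability at least $1-6e^{-k/(32m)}$, each variable has each strict sign in fewer than $k/2$ blocks. All block means are collinear. Both geometric medians then equal $(\Phi_x+\Phi_{x'})/2$, and every median in the MONK statistic is zero.
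\end{proof}

\subsection{Two stability estimates}

For $V\in\Hcal$, define $b=\lambda^2+\norm V^2+1/m$ and $z=2V/(b\sqrt m)\in\Hcal$. The reproducing property and the bound $b\ge2\norm V(\lambda^2+1/m)^{1/2}$ give
\begin{equation}\label{eq:z}
 \psi_p(V+e_x)=b^{-p}\{1+z(x)\}^{-p},\qquad
 \norm z_\infty\le\norm z\le(1+m\lambda^2)^{-1/2}.
\end{equation}
Now let $V$ be random. A \emph{probe based on $V$} is a function
\[
 F(x)=\sqrt m\,\E\big[\{f_0+\ip f{V+e_x}\}\,\psi_p(V+e_x)\big],
\]
where $p\in\{1/2,3/2\}$, $f_0\in[-1,1]$, and $\norm f\le2$. Put $\chi=f_0+\ip fV$. By \eqref{eq:z}, $F$ equals a constant plus $F^0+F^1$, where
\begin{align}
 F^0&=\E\big[b^{-p}f-2p\,b^{-p-1}\chi V\big],\notag\\
 F^1&=f\,\E\big[b^{-p}\{(1+z)^{-p}-1\}\big]
 +\sqrt m\,\E\big[b^{-p}\chi\{(1+z)^{-p}-1+pz\}\big].\label{eq:F1}
\end{align}
Since $b^{-p}(1+|\chi|)\le C$, we have
\begin{equation}\label{eq:probe}
 \norm{F^0}\le C,\qquad\norm{F^1}_\infty\le Cm^{-1/2}.
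\end{equation}
From now on, write $\nu=Q-P$, $\tilde\nu=\tilde Q-\tilde P$, and $M=\MMD(P,Q)$. For $t\in[0,1]$, put $P_t=P+t\nu$, $\theta_t=T_m(P_t)$, and $V_t=V_{P_t}$.

\begin{lemma}[Derivative of the target]\label{lem:path}
The path $\theta_t$ is continuously differentiable, and
\begin{equation}\label{eq:path}
 \norm{\dot\theta_t-(\mu_Q-\mu_P)}\le Cm^{-1/2}M+C\sup_F\Big|\int F^1\,d\nu\Big|.
\end{equation}
The supremum runs over probes based on $V_t$. Moreover, $\omega_m(\delta)\ge c\delta$ for $0<\delta\le1$.
\end{lemma}

\begin{proof}
The population score under $P_t$ is polynomial in $t$ and smooth in $\theta$. Its $\theta$-derivative at $\theta_t$ is $-\sqrt mA_{P_t}$. The implicit function theorem and exchangeability give
\[
 A_{P_t}\dot\theta_t=\sqrt m\int\E\phi(V_t+e_x)\,\nu(dx).
\]
Pair this identity with a unit vector $f$. The right side becomes $\int F\,d\nu$ for the probe with $p=1/2$ and $f_0=0$. For this probe,
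\[
 F^0=\E\big[b^{-1/2}I-b^{-3/2}V_t\otimes V_t\big]f.
\]
The operator in brackets is within $C/m$ of $H(V_t)$. Since $H$ is Lipschitz, $\norm{F^0-A_{P_t}f}\le Cm^{-1/2}$. Now use $\int F^0\,d\nu=\ip{F^0}{\mu_Q-\mu_P}$ and \eqref{eq:floors} to obtain \eqref{eq:path}.

Equations \eqref{eq:probe} and \eqref{eq:path} imply $\Delta_m(P,Q)\le C\norm\nu_{\TV}$. For laws on two fixed points, MMD is a positive multiple of $\norm\nu_{\TV}$. This proves the last claim.
\end{proof}

The second estimate does not require large blocks. Let $\mathcal F$ consist of the constant one, the unit ball of $\Hcal$, and all functions $x\mapsto w(V+e_x)$ with $V\in\Hcal$. Define
\[
 \Lambda=\sup_{F\in\mathcal F}\Big|\int\frac F{g_P}\,d\tilde\nu\Big|.
\]

\begin{lemma}[Fixed-block inversion]\label{lem:inversion}
If $\Delta_m(P,Q)\le\delta$, then $M\le C_m(\delta+\Lambda)$.
\end{lemma}

\begin{proof}
Let $S$ be the law proportional to $\tilde Q/g_P$. The law $P$ is proportional to $\tilde P/g_P$. By \eqref{eq:floors} and the uniform boundedness of $\mathcal F$,
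\begin{equation}\label{eq:PS}
 \Big|\int F\,d(S-P)\Big|\le C\Lambda\qquad(F\in\mathcal F).
\end{equation}
In particular, $\MMD(P,S)\le C\Lambda$. It remains to compare $S$ with $Q$.

Put $W_P=w\{m^{-1/2}\sum_i(\Phi_{x_i}-T_m(P))\}$, and define $W_Q$ likewise. Both take values in $[c_m,C]$, and $|W_P-W_Q|\le C_m\delta$. As a function of any one coordinate, $W_P$ belongs to $\mathcal F$. Replace $P$ by $S$ one coordinate at a time and apply \eqref{eq:PS}. This gives
\[
 \sup_x\Big|\int W_Q(x,\cdot)\,dS^{\otimes(m-1)}-g_P(x)\Big|\le C_m(\delta+\Lambda).
\]
Let $\pi_0$ and $\pi_1$ be the laws proportional to $W_QQ^{\otimes m}$ and $W_QS^{\otimes m}$. Each marginal of $\pi_0$ is $\tilde Q$. By the last display, each marginal of $\pi_1$ has $\tilde Q$-density within $C_m(\delta+\Lambda)$ of one.

Let $u$ equal $\log(g_Q/g_P)$ minus its $Q$-mean. Then $|u|\le C$, and $S$ is proportional to $e^uQ$. Put $U=\sum_iu(x_i)$, and let $\pi_t$ be proportional to $e^{tU}\pi_0$. Since $\pi_t\ge c_mQ^{\otimes m}$,
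\[
 c_m\norm u_{L^2(Q)}^2\le\int_0^1\operatorname{Var}_{\pi_t}(U)\,dt
 =\E_{\pi_1}U-\E_{\pi_0}U\le C_m(\delta+\Lambda)\norm u_{L^2(Q)}.
\]
Therefore $\MMD(S,Q)\le\norm{S-Q}_{\TV}\le C\norm u_{L^2(Q)}\le C_m(\delta+\Lambda)$.
\end{proof}

\subsection{Sobolev kernels}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
We use two standard facts about $H^s$ with $s>d/2$ \citep[Corollary~2.86 and Theorem~2.87]{bcd}. First, $\norm{fg}\le C\norm f\norm g$. Second, suppose $G$ is smooth near a compact interval $J\ni0$ and $G(0)=0$. Then $\norm{G(f)}\le C_{G,J}\norm f$ whenever $f$ takes values in $J$.

By \eqref{eq:z}, $z$ takes values in a fixed compact subinterval of $(-1,1)$. Also, $(1+z)^{-p}-1+pz=zG(z)$ for a smooth $G$ with $G(0)=0$. Hence
\[
 \norm{(1+z)^{-p}-1}\le Cm^{-1/2},\qquad\norm{(1+z)^{-p}-1+pz}\le C/m.
\]
Equation \eqref{eq:F1} now gives $\norm{F^1}\le Cm^{-1/2}$ for every probe. Integrating \eqref{eq:path} proves \eqref{eq:bias-lipschitz}. This yields the upper bound in \eqref{eq:equivalence} for all $m$. It yields the lower bound for all $m$ above some $m_0$.

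For the remaining block sizes, consider the algebra $\R\oplus\Hcal$. The class $\mathcal F$ and the functions $g_P$ are uniformly bounded in it. The constant part of $g_P$ is $g_0=\E b^{-1/2}\in[c,C]$. Apply the composition bound to $g_P/g_0-1$ with $G(y)=(1+y)^{-1}-1$. By \eqref{eq:floors}, this shows that $1/g_P$ is uniformly bounded in $\R\oplus\Hcal$. Constants integrate to zero against $\tilde\nu$, so
\[
 \Lambda\le C\,\MMD(\tilde P,\tilde Q)=C\Delta_m(P,Q).
\]
Lemma~\ref{lem:inversion} covers the finitely many $m\le m_0$.
\end{proof}

\subsection{Fixed Gaussian blocks}

The kernel is Gaussian in this subsection and the next two. Put $K_0(x)=e^{-|x|^2/2}$. For $\ell>0$, let $\mathcal N_\ell=N(0,\ell I_d)$, with density $\varphi_\ell$. Let $\norm\cdot_{(\ell)}$ be the RKHS norm of $K^\ell$. The case $\ell=0$ corresponds to constants. If $g(x)=\int e^{\mathrm i\xi\cdot x}s(\xi)\,d\xi$, then $\norm g_{(\ell)}^2=\int|s|^2/\varphi_\ell$. We have $\norm g_\infty\le\norm g_{(\ell)}$, and the product theorem of \citet{aronszajn} gives
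\begin{equation}\label{eq:product}
 \norm{fg}_{(\ell+\ell')}\le\norm f_{(\ell)}\norm g_{(\ell')}.
\end{equation}
For a signed measure $\zeta$, write $\hat\zeta(\xi)=\int e^{-\mathrm i\xi\cdot x}\zeta(dx)$. Its squared dual norm for $K^\ell$ is $\int|\hat\zeta|^2\varphi_\ell$. Completing the square gives, for $v\ge1$,
\begin{equation}\label{eq:waves}
 \Big\lVert\int\Phi_x\sin(\beta x_1)\,\mathcal N_v(dx)\Big\rVert\le e^{-\beta^2/(4+2/v)},\qquad
 \norm{K_0^{1/v}\sin(\beta x_1)}\le C_v\,e^{\beta^2/(4-2/v)}.
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interpolation}
Suppose $\Delta_m(P,Q)\le\delta\le1$. For all $\ell\ge1$ and $\varepsilon>0$,
\[
 \Big|\int g\,d\tilde\nu\Big|\le2(1+1/\varepsilon)^{d/4}\,\norm g_{(\ell)}\,\delta^{1/\{(1+\varepsilon)\ell\}}.
\]
\end{lemma}

\begin{proof}
Put $\ell'=(1+\varepsilon)\ell$ and $q=\ell'/(\ell'-1)$. The Fourier transform $\sigma$ of $\tilde\nu$ satisfies $|\sigma|\le2$ and $\int|\sigma|^2\varphi_1\le\delta^2$. H\"older's inequality gives
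\begin{align*}
 \int|\sigma|^2\varphi_\ell
 &\le4\int(|\sigma|^2\varphi_1)^{1/\ell'}\varphi_\ell\,\varphi_1^{-1/\ell'}\\
 &\le4\delta^{2/\ell'}\ell^{-d/2}\{q(1/\ell-1/\ell')\}^{-d/(2q)}
 \le4(1+1/\varepsilon)^{d/2}\delta^{2/\ell'}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Constants in this proof may depend on $m$.

For the upper bound, fix $1<\varrho<(1+\lambda^2)^{1/2}$. Let $[g]$ be the infimum of $\sum_{j\ge0}\varrho^j\norm{g_j}_{(j)}$ over representations $g=\sum_{j\ge0}g_j$. By \eqref{eq:product}, $[fg]\le[f][g]$. The binomial series in \eqref{eq:z} gives $[g_P]\le C$ and $[F]\le C$ for $F\in\mathcal F$.

By \eqref{eq:floors}, $0\le1-\lambda g_P\le1-c$. Hence $F/g_P$ is uniformly within $Ce^{-cN}$ of
\[
 F_N=\lambda F\sum_{l=0}^N(1-\lambda g_P)^l,\qquad\text{and}\qquad[F_N]\le C^N.
\]
In a nearly optimal representation of $F_N$, discard the terms with $j>C'N$. For large $C'$, their sum is uniformly at most $e^{-N}$. Apply Lemma~\ref{lem:interpolation} with $\varepsilon=1$ to the remaining nonconstant terms. This gives
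\[
 \Lambda\le Ce^{-cN}+C^N\delta^{1/(2C'N)}.
\]
Take $N=\lceil c'\sqrt{\log(1/\delta)}\rceil$ with $c'$ small. Lemma~\ref{lem:inversion} proves the upper bound.

For the lower bound, use Proposition~\ref{prop:reweight} to choose $P_\pm$ with
\[
 \tilde P_\pm=(1-\rho)\bm\delta_0+\rho\{1\pm\sin(\beta x_1)\}\mathcal N_1,\qquad0<\rho\le1/2.
\]
By \eqref{eq:waves}, $\Delta_m(P_+,P_-)\le e^{-\beta^2/6}$. Also $T_m(P_\pm)=\Phi_0+O(\rho)$, and \eqref{eq:floors} gives $P_\pm(\{0\})=1-O(\rho)$. Thus $g_{P_\pm}(x)=w(e_x-e_0)+O(\rho)$, uniformly in $x$ and $\beta$. Equivalently,
\[
 1/g_{P_\pm}=(\lambda^2+2/m)^{1/2}(1-qK_0)^{1/2}+O(\rho),\qquad q=2/(2+m\lambda^2).
\]
The law $P_\pm$ equals $\tilde P_\pm/g_{P_\pm}$ divided by its total mass, which is $\lambda+O(\rho)$. The function $f(x)=x_1K_0(x)$ has $\norm f=1$ and $f(0)=0$. Therefore, for a constant $c_0>0$,
\[
 \int f\,d(P_+-P_-)=c_0\rho I(\beta)+O(\rho^2),\qquad
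 I(\beta)=\int f\,(1-qK_0)^{1/2}\sin(\beta x_1)\,d\mathcal N_1.
\]
Termwise integration gives
\[
 I(\beta)=\beta\sum_{j\ge0}\binom{1/2}j(-q)^j(j+2)^{-d/2-1}e^{-\beta^2/(2j+4)}.
\]
The term $j=0$ is at most $\beta e^{-\beta^2/4}$. Every other term is negative, and $|\binom{1/2}j|\ge cj^{-3/2}$. The term $j=\lceil\beta\rceil$ shows that $I(\beta)\le-e^{-C_1\beta}$ for large $\beta$. Taking $\rho=e^{-2C_1\beta}$ gives $\MMD(P_+,P_-)\ge e^{-4C_1\beta}$ for large $\beta$. Finally, set $\beta^2=6\log(1/\delta)$.
\end{proof}

\subsection{Growing Gaussian blocks: upper bound}\label{app:upper}

Fix an integer $N>a$ and a number $0<\varepsilon<1$. Constants may now depend on both, and $m$ is sufficiently large. All bounds in this subsection are uniform over the laws involved.

\begin{lemma}[Lindeberg replacement]\label{lem:lindeberg}
Let $(U_i)$ and $(U_i')$ be centered iid sequences in a real separable Hilbert space, with norms at most $B$. Let $\Gamma$ and $\Gamma'$ be their covariance operators. For $m'\le m$ and deterministic $u,u'$ of norm at most $B$, put
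\[
 S=m^{-1/2}\Big(u+\sum_{i\le m'}U_i\Big),\qquad S'=m^{-1/2}\Big(u'+\sum_{i\le m'}U_i'\Big).
\]
Suppose the first three derivatives of a smooth function $\Psi$ have norm at most $B(1+\norm y)^B$ at each $y$. Then
\[
 |\E\Psi(S)-\E\Psi(S')|\le C_B\big(m^{-1/2}+\norm{\Gamma-\Gamma'}_{\mathrm{tr}}\big).
\]
If $\Psi$ is odd, then $|\E\Psi(S)|\le C_Bm^{-1/2}$.
\end{lemma}

\begin{proof}
Take the two sequences independent. By the Marcinkiewicz--Zygmund inequality, all normalized hybrid sums have uniformly bounded moments of each order. Removing $u$ and $u'$ therefore costs $O(m^{-1/2})$. Replace the summands one at a time and expand to second order. The linear terms have mean zero. The quadratic terms differ by $O(\norm{\Gamma-\Gamma'}_{\mathrm{tr}}/m)$, and the remainders are $O(m^{-3/2})$. Summing proves the first claim. For the second, let $(U_i')$ have the law of $(-U_i)$ and take $u'=-u$.
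\end{proof}

By \eqref{eq:bias}, $V_P$ has the form of $S$ in this lemma. The odd case gives $\norm{\E(b^{-3/2}V_P)}\le Cm^{-1/2}$. Expanding \eqref{eq:z} to first order then gives $g_P=\E b^{-1/2}+O(1/m)$ uniformly. Hence
\begin{equation}\label{eq:flat}
 \osc g_P\le C/m,\qquad\norm{\tilde P-P}_{\TV}\le C/m.
\end{equation}
Call a random element $V$ \emph{admissible} if $V=\int\Phi_x\,\zeta(dx)$, where
\[
 \zeta=m^{-1/2}\Big\{\zeta_0+\sum_{i\le m'}(\bm\delta_{X_i}-P')\Big\}.
\]
Here $m'\le m$, the $X_i$ are iid with some law $P'$, and $\zeta_0$ is deterministic with $\norm{\zeta_0}_{\TV}\le C$. By \eqref{eq:flat}, $V_P$ is admissible with $\zeta_0=m(P-\tilde P)-P$. Deleting one summand preserves admissibility. So does adding a convex combination of two vectors $e_x$.

\paragraph{Symbols.}
We say that $g$ has \emph{symbol $\sigma$ of order $j>0$} if
\[
 g(x)=\int e^{\mathrm i\xi\cdot x}\sigma(\xi)\varphi_j(\xi)\,d\xi.
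\]
Then $\norm g_\infty\le\norm\sigma_\infty$, and $\norm g_{(\ell)}\le C_{j,\ell}\norm\sigma_\infty$ for $\ell>j/2$. For $j'>j$, the same function has the symbol $\sigma\varphi_j/\varphi_{j'}$ of order $j'$. If two functions have symbols $\sigma,\sigma'$ of orders $j,j'$, their product has the symbol
\begin{equation}\label{eq:symbol-product}
 \xi\mapsto\E\{\sigma(\xi')\sigma'(\xi'')\mid\xi'+\xi''=\xi\}
\end{equation}
of order $j+j'$. Here $\xi'\sim\mathcal N_j$ and $\xi''\sim\mathcal N_{j'}$ are independent.

We need two kinds of expansion. Their terms may depend on $m$, but their bounds may not. Remainders are measured in the supremum norm.
\begin{itemize}[leftmargin=*]
 \item A function $g$ is \emph{graded} if
 \[
  g=g_0+\sum_{i=1}^Nm^{-i}g_i+O(m^{-N}),
 \]
 where $g_0$ is a bounded constant and $g_i$ has a bounded symbol of order $2i$.
 \item A function $F$ is \emph{tame} if
 \[
  F=F_*+m^{-1/2}F_0+\sum_{i=1}^Nm^{-i}F_i+O(m^{-N}),
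 \]
 where $F_*$ is a bounded constant and $\norm{F_i}_{(\ell)}\le C_\ell$ for all $0\le i\le N$ and $\ell>i+1$.
\end{itemize}
Graded functions are tame. Products of graded functions are graded, by \eqref{eq:symbol-product}. If $g$ is graded and $g_0\ge c$, a finite geometric series shows that $1/g$ is graded. The product of a tame function and a graded function is tame, by \eqref{eq:product}.

\begin{lemma}[Expansion of weights and probes]\label{lem:graded}
The functions $g_P$ and $1/h_P$ are graded. If $F$ is a probe based on an admissible $V$, then $F^1$ is tame.
\end{lemma}

\begin{proof}
The binomial series and \eqref{eq:z} give
\begin{equation}\label{eq:binomial}
 \E\big[b^{-p}\{(1+z)^{-p}-1\}\big]
 =\sum_{j=1}^{2N}\binom{-p}j2^jm^{-j/2}\,\E(b^{-p-j}V^j)+O(m^{-N}).
\end{equation}
Powers of $V$ are pointwise. The function $V$ has symbol $\hat\zeta$ of order one. Thus $\E(b^{-p-j}V^j)$ has a symbol of order $j$. It is the conditional mean of
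\begin{equation}\label{eq:Xi}
 \Xi_j(\xi_1,\ldots,\xi_j)=\E\Big\{b^{-p-j}\prod_{l=1}^j\hat\zeta(\xi_l)\Big\}
\end{equation}
over independent $\xi_l\sim\mathcal N_1$, given their sum.

For fixed frequencies, the vector $(V,\hat\zeta(\xi_1),\ldots,\hat\zeta(\xi_j))$ has the form of $S$ in Lemma~\ref{lem:lindeberg}. The bound $B$ does not depend on the frequencies. Hence $|\Xi_j|\le C$. For odd $j$, the integrand is an odd function of this vector, so $|\Xi_j|\le Cm^{-1/2}$. Group the terms $j=2i-1$ and $j=2i$ in \eqref{eq:binomial}. This shows that \eqref{eq:binomial} is graded with zero constant term. Taking $V=V_P$ and $p=1/2$ proves the first claim, since $\E b^{-1/2}\ge c$.

By \eqref{eq:product}, the first summand of \eqref{eq:F1} is now tame. The second summand equals
\[
 \sum_{j=2}^{2N}\binom{-p}j2^jm^{-(j-1)/2}\,\E(b^{-p-j}\chi V^j)+O(m^{-N}).
\]
Its $j$th expectation has a bounded symbol of order $j$. Assign this term to $F_i$ with $i=\lfloor(j-1)/2\rfloor$. Its power of $m$ is small enough, and $j/2\le i+1$. The second summand is therefore tame.
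\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:growing}]
Suppose $\Delta_m(P,Q)\le\delta\le1$. Define
\[
 \Omega=\delta+m^{-1/2}\delta^{1-\varepsilon}+\sum_{i=1}^Nm^{-i}\delta^{(1-\varepsilon)/(i+1)}+m^{-N},
 \qquad\eta=\osc\log(g_Q/g_P).
\]
Lemma~\ref{lem:interpolation} gives $|\int F\,d\tilde\nu|\le C\Omega$ for tame $F$. We transfer this bound to $\nu$ through the identity
\[
 \nu=\tilde\nu/h_P+(1-h_Q/h_P)Q.
\]
The function $1-h_Q/h_P$ has oscillation at most $C\eta$. Its $Q$-mean is $-\int h_P^{-1}d\tilde\nu=O(\Omega)$. Hence every bounded $F$ satisfies
\begin{equation}\label{eq:transfer}
 \Big|\int F\,d\nu-\int\frac F{h_P}\,d\tilde\nu\Big|\le C\norm F_\infty(\eta+\Omega).
\end{equation}
Put $\mathcal E=M+\Omega+m^{-1/2}\eta$. For a probe based on an admissible element, $F^1/h_P$ is tame. Equations \eqref{eq:probe} and \eqref{eq:transfer} give
\begin{equation}\label{eq:probe-integrals}
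 \Big|\int F^1\,d\nu\Big|\le C(\Omega+m^{-1/2}\eta),\qquad\Big|\int F\,d\nu\Big|\le C\mathcal E.
\end{equation}
By \eqref{eq:path}, we also have $\norm{\dot\theta_t}\le C\mathcal E$.

We next bound $\eta$. Let $V_t'$ be $V_t$ with one summand deleted. Differentiation gives $\partial_tg_{P_t}(x)=J(e_x)$, where
\[
 J(y)=-\sqrt m\,\E\ip{\nabla w(V_t+y)}{\dot\theta_t}+(m-1)\int\E w(V_t'+y+e_u)\,\nu(du).
\]
Fix $x,x'$, and let $y$ lie on the segment from $e_{x'}$ to $e_x$. Then $V_t'+y$ is admissible. The probe with $p=1/2$, $f_0=1$, and $f=0$ gives $|J(y)|\le C\sqrt m\,\mathcal E$.

Now differentiate $J$ in the direction $e_x-e_{x'}$. The first term contributes at most $C\norm{\dot\theta_t}$. The second contributes $-(1-1/m)\int F\,d\nu$, for the probe with $p=3/2$, $f_0=0$, and $f=\Phi_x-\Phi_{x'}$. Hence $|J(e_x)-J(e_{x'})|\le C\mathcal E$. Together with \eqref{eq:floors} and \eqref{eq:flat}, these bounds give
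\[
 \big|\partial_t\{\log g_{P_t}(x)-\log g_{P_t}(x')\}\big|\le C\mathcal E.
\]
Integrating yields $\eta\le C\mathcal E$. For large $m$, it follows that $\eta\le C(M+\Omega)$.

Finally, integrate \eqref{eq:path} and use \eqref{eq:probe-integrals}. This gives $M\le\delta+C\Omega+Cm^{-1/2}(M+\eta)$. For large $m$, we conclude that
\begin{equation}\label{eq:master}
 M+\eta\le C\Omega.
\end{equation}
At $\delta=m^{-a}$, we have $\Omega\le Cm^{-(1-\varepsilon)\kappa(a)}$, because $N>a\ge\kappa(a)$. Letting $\varepsilon\downarrow0$ proves the upper exponent.

If $a<2$, choose $\varepsilon\le1/4$ with $a(1+\varepsilon)\le2$. For $\delta\ge m^{-a}$, every term of $\Omega$ is then at most $\delta$. This proves the second assertion.
\end{proof}

\subsection{Growing Gaussian blocks: lower bound}\label{app:lower}

Fix $v\ge1$ and let $P=\frac12\bm\delta_0+\frac12\mathcal N_v$. Constants may also depend on $v$. A bounded sequence of symbols $\sigma_m$ has \emph{limit} $L$ if $\sigma_m(\xi^{(m)})\to L$ whenever the first coordinate of $\xi^{(m)}$ tends to $+\infty$. For constant terms, we use the ordinary limit.

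In \eqref{eq:symbol-product}, each conditioned summand is a fixed positive multiple of $\xi$ plus Gaussian noise whose law does not depend on $\xi$. Bounded convergence therefore shows that limits multiply under products.

\begin{lemma}[No term vanishes]\label{lem:nonvanishing}
For this $P$, every term in the graded expansion of $1/h_P$ has a nonzero real limit.
\end{lemma}

\begin{proof}
We first find the limits $L_j$ for $g_P$. An odd term of \eqref{eq:binomial} has limit zero after its order is raised by one. For the even terms, consider \eqref{eq:Xi} along frequencies $\xi_1,\ldots,\xi_{2j}$ whose first coordinates tend to $+\infty$.

Let $S_0$ be the centered sum of $\mathbf 1\{X_i=0\}$ over $2\le i\le m$, divided by $\sqrt m$. For $l\ge1$, define $S_l$ in the same way from $\mathbf 1\{X_i\ne0\}e^{-\mathrm i\xi_l\cdot X_i}$. Then $\hat\zeta(\xi_l)=S_0+S_l+O(m^{-1/2})$.

Multiply $S_1,\ldots,S_{2j}$ by a common phase $e^{\mathrm i\vartheta}$. For $l,l'\ge1$, this preserves $\E S_l\overline{S_{l'}}$. The moments $\E S_lS_{l'}$, $\E S_lS_0$, and $\E S_lV_P$ tend to zero by the Riemann--Lebesgue lemma. The last convergence is in the norm of the complexified space. Hence the covariance of the summands of $(V_P,S_0,\ldots,S_{2j})$ changes by an operator of bounded rank and vanishing norm. Lemma~\ref{lem:lindeberg} gives, uniformly in $\vartheta$,
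\[
 \Xi_{2j}=\E\Big\{b^{-1/2-2j}\prod_{l=1}^{2j}(S_0+e^{\mathrm i\vartheta}S_l)\Big\}+o(1).
\]
Averaging over $\vartheta$ replaces the product by $S_0^{2j}$.

The Hilbert-space central limit theorem gives $(V_P,S_0)\Rightarrow(G,G_0)$, where $G_0\sim N(0,1/4)$. Moments of each order are uniformly bounded. With $b_\infty=\lambda^2+\norm G^2$, we obtain
\[
 L_j=\binom{-1/2}{2j}\,\E\big\{b_\infty^{-1/2}(2G_0/b_\infty)^{2j}\big\}>0,\qquad j\ge0.
\]
The expectations form a log-convex sequence by the Cauchy--Schwarz inequality. Successive binomial factors have ratio $(4j+1)(4j+3)/\{(4j+2)(4j+4)\}$, which is strictly increasing. Hence $L_{j+1}/L_j$ is strictly increasing.

Since $\int g_P\,dP\to L_0$, the limits for $1/h_P$ are the coefficients of the formal series
\[
 \frac{L_0}{\sum_{j\ge0}L_jy^j}=1-\sum_{j\ge1}d_jy^j.
\]
We finish with the argument of \citet{kaluza}. Comparing coefficients gives $L_l=\sum_{j=1}^ld_jL_{l-j}$ for $l\ge1$. Thus $d_1>0$ and
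\[
 L_0L_l\,d_{l+1}=\sum_{j=1}^ld_j(L_{l+1}L_{l-j}-L_lL_{l+1-j}).
\]
Every bracket is positive. Induction gives $d_j>0$ for all $j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:growing}]
For $a\le2$, Lemma~\ref{lem:path} gives $\omega_m(m^{-a})\ge cm^{-a}$. Otherwise, choose $i\ge1$ with $i(i+1)<a\le(i+1)(i+2)$. Set
\[
 \beta^2=(4+2/v)\,a\log m,\qquad\beta'=\frac\beta{i+1},\qquad
 \tilde\nu=\tfrac14\sin(\beta x_1)\,\mathcal N_v.
\]
By \eqref{eq:flat}, $h_P\ge1/2$ for large $m$. Thus $\tilde P+\tilde\nu$ is a probability law. Proposition~\ref{prop:reweight} gives $Q$ with $\tilde Q=\tilde P+\tilde\nu$. By \eqref{eq:waves}, $\Delta_m(P,Q)\le m^{-a}$.

We test $\nu=Q-P$ against $f=K_0^{1/v}\sin(\beta'x_1)$. Since $\norm f_\infty\le1$, equations \eqref{eq:transfer} and \eqref{eq:master} give
\begin{equation}\label{eq:lower-transfer}
 \int f\,d\nu=\int\frac f{h_P}\,d\tilde\nu+O\big(m^{-(1-\varepsilon)\kappa(a)}\big).
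\end{equation}
The integral on the right is a fixed positive multiple of
\[
 \int\frac{K_0^{2/v}}{h_P}\big[\cos\{(\beta-\beta')x_1\}-\cos\{(\beta+\beta')x_1\}\big]\,dx.
\]
Insert the graded expansion of $1/h_P$. The function $K_0^{2/v}$ has symbol one of order $2/v$. Its product with the $j$th term therefore has order $2j+2/v$ and the limit found in Lemma~\ref{lem:nonvanishing}. Fourier inversion evaluates both cosine integrals, and the second is negligible relative to the first. Hence, for constants $c_j\ne0$,
\begin{equation}\label{eq:lower-sum}
 \int\frac f{h_P}\,d\tilde\nu=\sum_{j=0}^N\{c_j+o(1)\}\,m^{-E_j(v)}+O(m^{-N}),
\end{equation}
where
\[
 E_j(v)=j+\frac{4+2/v}{4j+4/v}\,a',\qquad a'=\frac{ai^2}{(i+1)^2}.
\]

As $v\to\infty$, we have $E_0(v)\to\infty$ and $E_j(v)\to j+a'/j$ for $j\ge1$. The choice of $i$ gives $i(i-1)<a'<i(i+1)$. Thus $j=i$ is the unique minimizer of these limits. Its value is
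\[
 i+a'/i=\kappa(a)-a/(i+1)^2<\kappa(a)<N.
\]
Fix $\varepsilon$ small and $v$ large. The term $j=i$ then dominates all other terms in \eqref{eq:lower-transfer} and \eqref{eq:lower-sum}. Using \eqref{eq:waves} to bound $\norm f$, we obtain
\[
 \MMD(P,Q)\ge\frac{|\int f\,d\nu|}{\norm f}\ge c\,m^{-E(v)},\qquad
 E(v)=E_i(v)+\frac{4+2/v}{4-2/v}\cdot\frac a{(i+1)^2}.
\]
Since $E(v)\to\kappa(a)$ as $v\to\infty$, the lower bound follows.
\end{proof}

\subsection{Testing details}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Consider the first sample. Put $Y_j=\sqrt m\{Z_j-T_m(P)\}$ and $\hat u=\sqrt m\{\hat T-T_m(P)\}$. Since $\E\norm{Y_j}^2\le C$, there is a radius $R\ge\lambda$, depending only on $\alpha$ and $\lambda$, with $\Pp\{\norm{Y_j}>R\}\le\alpha/16$. By Markov's inequality, the following two events hold together with probability at least $1-\alpha/2$:
\[
 \#\{j:\norm{Y_j}>R\}\le\frac k4,\qquad
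 \Big\lVert\frac1k\sum_{j=1}^k\phi(Y_j)\Big\rVert\le\frac2{\sqrt{\alpha k}}.
\]
After corruption, at least $5k/8$ standardized summaries remain in the ball of radius $R$. The average score at zero has norm at most $(2+2/\sqrt\alpha)/\sqrt k$.

We apply the majority theorem of \citet[Theorem~3]{homer}. If $5k/8$ summaries lie within $R$ of a point and the threshold is at most $R$, it places the HOMER center within $2R$ of that point. Thus $\norm{\hat u}\le2R$. By \eqref{eq:hessian}, the empirical Hessian between $0$ and $\hat u$ is at least $\frac58\lambda^2(\lambda^2+9R^2)^{-3/2}I$. The score vanishes at $\hat u$, so $\norm{\hat u}\le C_\alpha/(2\sqrt k)$ for a suitable $C_\alpha$. Hence $\norm{\hat T-T_m(P)}\le C_\alpha/(2\sqrt n)$. The second sample satisfies the same bound, and a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
If $\Delta_m(P,Q)\le C_\alpha/\sqrt n$, the test rejects with probability at most $\alpha<1-\alpha$. If $\Delta_m(P,Q)>3C_\alpha/\sqrt n$, it rejects with probability at least $1-\alpha$. Both statements hold with or without corruption. Therefore
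\[
 \omega_m(C_\alpha/\sqrt n)\le\sep_{n,m}\le\omega_m(3C_\alpha/\sqrt n).
\]
Theorem~\ref{thm:sobolev} and Lemma~\ref{lem:path} give (i). In (ii), both arguments of $\omega_m$ equal $m^{-1/(2\gamma)+o(1)}$. The modulus is monotone and $\kappa$ is continuous. Theorem~\ref{thm:growing} therefore gives the exponent $\gamma\kappa\{1/(2\gamma)\}=r(\gamma)$. For $\gamma>1/4$, use its second assertion and Lemma~\ref{lem:path}. Theorem~\ref{thm:fixed} gives (iii).
\end{proof}

\end{document}
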